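\documentclass[pra,twocolumn,amsmath]{revtex4-1}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\mc}[1]{\mathcal #1}
\newcommand{\ave}[1]{\langle #1 \rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Var}{{\rm Var}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\begin{document}

\title{The renormalisation of critical ferromagnets via statistical inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B\'eny and Osborne proposed that renormalisation explores classes of states which an imprecise observer cannot tell apart. For infinitesimal perturbations of a gaussian state, they showed that low-momentum $n$-point functions label these classes. We prove a non-perturbative version for ferromagnetic lattice fields whose two-point function obeys a power-law bound. These include the nearest-neighbour Ising and $\phi^4$ models in three or more dimensions, at and above the critical temperature, and the critical planar Ising model. The observer sees block averages of the field through gaussian noise. If the low-order, short-range block correlation functions of two such states nearly agree, then their observed relative entropy per block is small in every window, with bounds independent of the block size. For a translation-invariant hypothesis, the same holds in the thermodynamic limit against any translation-invariant alternative with subgaussian blocks, provided that the observed entropy densities also nearly agree. The proof shows that the renormalised hamiltonian of the critical three-dimensional Ising model is local in the mean, uniformly in the scale. Consequently its renormalisation trajectory is precompact in relative entropy per block.
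\end{abstract}

\maketitle

Wilson's renormalisation group (RG) describes a critical system by a trajectory of effective hamiltonians, one for each resolution \cite{wilson}. The picture assumes that these hamiltonians remain local as the resolution is lowered, and that two models with the same long-distance correlations end up with the same hamiltonian. Neither assumption is automatic, since coarse-graining can destroy the Gibbs property altogether \cite{gp,efs}. Rigorous control has mostly been obtained for a single step \cite{hk}, away from criticality \cite{arz}, or at weak coupling \cite{gk}.

B\'eny and Osborne \cite{bo}, following an observation of Machta et al.~\cite{machta}, gave the picture an operational form. Alice holds a system, Bob observes it through a noisy channel, and two states are equivalent when the relative entropy between Bob's versions of them is small. They found that the classes are labelled by low-momentum $n$-point functions, which recovers the renormalisation conditions of field theory. Their derivation is linearised around a gaussian state, with interactions added perturbatively (see also \cite{beny}, and \cite{gordon} for a related approach). It does not say what happens at a strongly interacting critical point.

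Here we prove the equivalence for critical ferromagnets, including the Ising model in three dimensions. There is no linearisation and no small coupling, and the bounds are uniform both in the volume and in the scale. Along the way we obtain Wilson's locality assumption in an averaged form.

The closest earlier results belong to ergodic theory. Ornstein called a process \emph{finitely determined} if finitely many marginals and the entropy approximately fix it in transport distance \cite{ornstein}. Such processes can be approximated by independent blocks \cite{shields}, and the critical Ising model is one of them because it is a factor of independent variables \cite{bs}. These statements concern a fixed lattice scale, whereas renormalisation needs uniformity in the scale. A monotone coupling would supply uniformity if the magnetisation under plus boundary conditions obeyed hyperscaling. That is a model-specific matter: it holds in the plane, fails above four dimensions \cite{onearm}, and is the subject of recent work in three \cite{poly,scaling}. We do not use it.

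Our argument relies on the optimality of Bayesian inference. Any crude estimator bounds Bob's average posterior covariance, a fact familiar from stochastic localisation \cite{eldan,am}. The inequality of Ding, Song and Sun \cite{dss} bounds each entry of that covariance; Bauerschmidt and Dagallier used it along the RG flow to treat models of finite susceptibility \cite{bd}. We multiply the two bounds, and the product survives at criticality. We also borrow the use of noisy observations to construct couplings \cite{nsz}, Newman's comparison of covariances \cite{newman}, and the continuity of smoothed entropy under transport \cite{pw}.

\section{General framework}

Alice's state $\rho$ is the law of a real field $s_x$, $x\in\mathbb Z^d$. Distances on the lattice are measured in the maximum norm. Bob has a spatial resolution $\sigma\in\mathbb N$ and a field resolution $y>0$. He divides the lattice into \emph{pixels} $B_i=\sigma i+\{0,\dots,\sigma-1\}^d$, $i\in\mathbb Z^d$, and records
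\begin{equation}
Y_i=\phi_i+y\,\xi_i,\qquad \phi_i=\sigma^{-d}\sum_{x\in B_i}s_x,
\end{equation}
where the $\xi_i$ are independent standard gaussians. We write $P$ for the \emph{pixel law} of $\phi$, and $Q$ for the law of $Y$. This is a classical gaussian channel in the sense of Ref.~\cite{bo}. It is also the block-spin transformation of Bell and Wilson \cite{bw}.

A \emph{window} is a finite set $\Sigma$ of pixels. The marginal $Q_\Sigma$ has a density $e^{-H_\Sigma}$, and we call $H_\Sigma$ the \emph{renormalised hamiltonian}. Bob's ability to distinguish two pixel laws is measured by the symmetrised relative entropy per pixel,
\begin{equation}
D_\Sigma(P,P')=\frac{S(Q_\Sigma\|Q'_\Sigma)+S(Q'_\Sigma\|Q_\Sigma)}{|\Sigma|}.
\end{equation}
Only pixel laws are compared, so the two states may use different values of $\sigma$, that is, different regulators. For translation-invariant $P$, let $\bar S(Q)$ be the differential entropy per pixel, i.e., the limit of $S(Q_\Sigma)/|\Sigma|$ along growing cubes.

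We will also need the transport distance
\begin{equation}
W_\Sigma(P,P')=\inf\frac1{|\Sigma|}\sum_{i\in\Sigma}\E|\phi_i-\phi_i'|,
\end{equation}
where the infimum is over couplings.

A pixel law is \emph{subgaussian} if
\begin{equation}
\label{subg}
\ave{e^{\lambda\phi_i}}\le e^{\lambda^2/2}\quad\text{for all $i$ and all real $\lambda$.}
\end{equation}
Two pixel laws are \emph{$(n,\delta)$-close} if their correlation functions $\ave{\phi_{i_1}\cdots\phi_{i_k}}$ differ by at most $\delta$ whenever $k\le n$ and the pixels, not necessarily distinct, are within distance $n$ of each other. For translation-invariant laws this is a finite list of conditions.

\section{Independent pixels}

Correlation functions cannot suffice in general, even for the simplest hypothesis. Let $P$ describe independent uniform signs. Label a cube of $N\ge n$ pixels by distinct elements of a field of characteristic two with fewer than $2N$ elements. Choose a uniformly random polynomial of degree less than $n$, and set $\phi_i=\pm1$ according to the first bit of its value at $i$. Any $n$ of these signs are independent, yet their joint entropy is at most $n\log 2N$.

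Tile space with independent copies of this cube, at a uniformly random offset. The resulting law $P'$ is translation invariant, and has exactly the correlation functions of $P$ up to order $n$. Since $Q$ is the product of the one-pixel marginals of $Q'$, along growing cubes
\begin{equation}
\frac{S(Q'_\Sigma\|Q_\Sigma)}{|\Sigma|}\to\bar S(Q)-\bar S(Q')\ge I-\frac{n\log 2N}{N},
\end{equation}
where $I>0$ is the mutual information between one sign and its noisy reading. Whatever $n$ is, a large $N$ leaves Bob a fixed amount of evidence per pixel. An alternative can thus hide structure from all low-order correlation functions. In this example it pays for doing so with entropy.

\section{Ferromagnetic states}

For finitely supported fields $h_x\in\mathbb R$ and $T_x\ge0$, define the tilted state
\begin{equation}
\rho_{h,T}\propto\exp\Bigl(\sum_x \bigl(h_xs_x-\tfrac12T_xs_x^2\bigr)\Bigr)\,\rho .
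\end{equation}
We call $\rho$ \emph{ferromagnetic}, with majorant $G$, if all these states exist and each of them satisfies:
\begin{enumerate}
\item[(F1)] increasing functions of finitely many spins have non-negative covariance;
\item[(F2)] $\Cov(s_x,s_z)\le G_{xz}$ for all $x$ and $z$.
\end{enumerate}
Fix an exponent $a\in(0,1]$. A ferromagnetic state of mean zero is \emph{admissible} at scale $\sigma$ if, for all $x$,
\begin{equation}
\label{adm}
\begin{split}
&\sum_{z:\,|z-x|\le\sigma}G_{xz}\le\sigma^d,\\
&G_{xz}\le\bigl(\sigma/|x-z|\bigr)^a\quad\text{for }|x-z|>\sigma .
\end{split}
\end{equation}
We then also call its pixel law admissible. By (F2), $\phi_i$ has variance at most one in every tilted state. Integrating twice in $\lambda$ shows that admissible laws are subgaussian.

Consider an Ising or $\phi^4$ model with non-negative pair couplings, zero external field and free boundary conditions. Property (F1) is the FKG inequality \cite{fkg}. Ding, Song and Sun proved that, in a finite volume, the covariance of two spins in an arbitrary external field is at most its value at zero field (\cite{dss}, Corollary 1.3 and Remark 1.5; see also \cite{bd}, Proposition 2.4). By the second Griffiths inequality, the zero-field value decreases with $T$ and increases with the volume. Hence (F2) holds with $G$ the infinite-volume two-point function. Both properties pass to the infinite-volume limit, because (F2) bounds all exponential moments uniformly.

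Now take nearest-neighbour couplings in $d\ge3$, at or above the critical temperature. Write $G_{xz}=G(x-z)$ and $\chi_r=\sum_{|x|\le r}G(x)$. The Messager--Miracle-Sol\'e inequalities \cite{mms,adc} give $G(x)\le G(z)$ when $|x|\ge d|z|$, so that $G(x)\le C\chi_{|x|}|x|^{-d}$. The sliding-scale infrared bound (\cite{adc}, Theorem 5.6) gives $\chi_R/R^2\le C\chi_r/r^2$ for $1\le r\le R$. Together they yield
\begin{equation}
\label{ir}
G(x)\le C_0\,\chi_\sigma\sigma^{-d}\,\bigl(\sigma/|x|\bigr)^{d-2}\quad\text{for }|x|>\sigma,
\end{equation}
with $C_0\ge1$. After the wave-function renormalisation $s\mapsto s\,(C_0\chi_\sigma\sigma^{-d})^{-1/2}$, the state is therefore admissible at scale $\sigma$, with $a=1$. No knowledge of the critical exponents is needed. The signal does not vanish in this normalisation: for $\sigma\ge2$ the variance of a pixel is at least a constant times $\chi_{\sigma/2}/\chi_\sigma$, which the same bound keeps away from zero.

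For the critical planar Ising model, $G(x)$ is of order $|x|^{-1/4}$ \cite{wu}. A fixed multiple of $\sigma^{1/8}s$ is then admissible with $a=1/4$.

Finally, we may restrict one of the above models in $d+1\ge3$ dimensions to a coordinate hyperplane. This describes measurements of the field in the vacuum of the transfer matrix. The restriction is again admissible with $a=1$, when normalised by the sum $\chi'_\sigma$ taken within the hyperplane. Indeed $G$ decreases away from the hyperplane \cite{mms}, so we can use $\chi_\sigma\le3\sigma\chi_\sigma'$ in Equ.~\eqref{ir}.

\section{Distinguishability at criticality}

Our main result says that a ferromagnet hides nothing from its correlation functions. It also says that, against a ferromagnetic hypothesis, any alternative that does hide something must lose entropy.

\begin{theorem}
\label{main}
For every $\epsilon>0$ there are $n$ and $\delta>0$, depending only on $\epsilon$, $d$, $a$ and $y$, with the following property. Let $P$ be admissible at any scale, and let $P'$ be a subgaussian pixel law that is $(n,\delta)$-close to $P$.
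\begin{enumerate}
\item[(a)] If $P'$ is also admissible, at any scale, then $D_\Sigma(P,P')\le\epsilon$ for every window $\Sigma$.
\item[(b)] If $P$ and $P'$ are translation invariant and $\bar S(Q')\ge\bar S(Q)-\delta$, then $D_\Sigma(P,P')\le\epsilon$ for all sufficiently large cubes $\Sigma$.
\end{enumerate}
Conversely, if two subgaussian laws have $D_\Sigma\le\epsilon$ for all windows of at most $k$ pixels, then their $k$-point functions differ by at most $C_{k,y}\,\epsilon^{1/4}$.
\end{theorem}

Part (a) and the converse are proved in Appendix C, and part (b) in Appendix D. In part (b) the alternative need not be ferromagnetic, or even a Gibbs state. The example of independent pixels shows that its entropy condition cannot be dropped.

For one fixed window, part (a) is just the determinacy of a moment problem. The content of the theorem is that the same $n$ and $\delta$ serve for all windows and all scales, even when the susceptibility is infinite.

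\section{Locality}

The reason is that a critical ferromagnet can be cut into independent pieces at a small cost, which does not grow with the scale. Let $\mc T$ be one of the $K^d$ translates of the regular tiling of the pixels by cubes of side $K$, which we call \emph{cells}. Let $P^{\mc T}$ be the product of the marginals of $P$ on the cells. From now on $C$ denotes constants depending only on $d$ and $a$, and $C_y$ may depend on $y$ as well.

\begin{theorem}
\label{local}
Let $P$ be admissible at any scale, let $\Sigma$ be a window, and let $K\ge2$. Then
\begin{equation}
\label{decouple}
K^{-d}\sum_{\mc T}W_\Sigma(P,P^{\mc T})\le\delta_K:=CK^{-a/2}\log^2K .
\end{equation}
Moreover, for at least one tiling,
\begin{multline}
\label{ham}
\frac1{|\Sigma|}\,\E_Q\Bigl|H_\Sigma-\sum_{c\in\mc T}H_{\Sigma\cap c}\Bigr|\\
\le C_yK^{-a/2}\log^{5/2}K+\frac2{|\Sigma|}.
\end{multline}
\end{theorem}

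For the critical three-dimensional Ising model, the renormalised hamiltonian of a large window can thus be replaced by one of range $K$, with a mean error of at most $K^{-1/2+o(1)}$ per pixel, whatever the pixel size. At $\sigma=1$, Equ.~\eqref{decouple} says that cubes of side $K$ can be made independent by flipping an expected fraction at most $CK^{-1/2}\log^2K$ of the spins.

The proof uses a second observer, who does not average over pixels. She reads every site through strong noise, obtaining $\psi_x=s_x+\tau^{-1/2}\xi_x$ with $\tau=t\sigma^{-d}$. We call $t$, her signal-to-noise ratio per pixel, the \emph{strength} of the data. Her posterior is one of the states $\rho_{h,T}$, so it is still ferromagnetic.

This observer defines an RG flow of her own. In a finite volume the density of $\psi$ solves the heat equation in $1/\tau$, and so its negative logarithm solves Polchinski's equation \cite{polchinski} with an on-site regulator. The gradient of this hamiltonian is $\tau(\psi_x-m_x)$, where $m_x=\E[s_x|\psi]$. Its locality is therefore the locality of the posterior mean.

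\begin{theorem}
\label{force}
Let $\rho$ be translation invariant and admissible at scale $\sigma$. For data of strength $t$, let $m_0$ be the posterior mean of $s_0$ given all of $\psi$, and let $m_0^K$ be the one given only the $\psi_z$ with $|z|\le K\sigma$. Then, for $K\ge1$,
\begin{equation}
\E\,(m_0-m_0^K)^2\le CK^{-a}\log(2+t+K).
\end{equation}
\end{theorem}

To see the mechanism, let $\Gamma_{xz}$ be the posterior covariance. The data at $z$ improve the estimate of $s_0$ at the rate $\E\,\Gamma_{0z}^2$. Perturbation theory would replace this by $G(z)^2$, whose sum diverges for the critical three-dimensional Ising model \cite{dp}. We use instead
\begin{equation}
0\le\Gamma_{0z}\le G(z)\quad\text{and}\quad\sum_z\E\,\Gamma_{0z}\le\frac1\tau .
\end{equation}
The second bound holds because the posterior mean estimates the total magnetisation at least as well as the raw data do. In $\Gamma_{0z}^2$, one factor then supplies the decay and the other supplies the summability. The details are in Appendix A.

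To obtain Theorem~\ref{local}, we add noise to the true state and then undo it with the Bayesian recovery map $\mc R$ of Ref.~\cite{bo}, built from the false hypothesis that the cells are independent. As the strength grows from zero, the recovered state moves from the product of cells to the true state. Appendix B bounds the length of this path.

\section{Renormalisation}

By Theorem~\ref{main}, two families of translation-invariant admissible laws become indistinguishable, uniformly over windows, if and only if the differences of their correlation functions tend to zero. Among these states, Bob's equivalence classes are therefore exactly the universality classes defined by correlation functions. This applies equally to a change of regulator and to a change of scale, which are the two kinds of RG discussed in Ref.~\cite{bo}.

\begin{corollary}
Let $P_\sigma$ be the pixel law of the critical nearest-neighbour Ising or $\phi^4$ model in $d\ge3$, normalised as above. Every sequence of scales has a subsequence along which
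\begin{equation}
\label{conv}
\sup_\Sigma D_\Sigma(P_\sigma,P_*)\to0
\end{equation}
for some translation-invariant $P_*$ of non-zero variance. For the critical planar Ising model, Equ.~\eqref{conv} holds as $\sigma\to\infty$ without passing to a subsequence, and $P_*$ is the pixel law of a multiple of the continuum magnetisation field.
\end{corollary}

\begin{proof}
By Equ.~\eqref{subg}, along a subsequence all finite marginals and all correlation functions converge to those of some $P_*$. Any two late terms are then $(n,\delta)$-close, so Theorem~\ref{main}(a) gives $D_\Sigma(P_\sigma,P_{\sigma'})\le\epsilon$ for every $\Sigma$. Pass to the limit in $\sigma'$, using the lower semicontinuity of relative entropy.

In the plane, the rescaled magnetisation converges in law as a distribution \cite{cgn}. The bound $G(x)\le C|x|^{-1/4}$ allows us to approximate a pixel average in mean square by averages against smooth functions, uniformly in large $\sigma$. Hence the finite marginals converge along the whole sequence.
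\end{proof}

The convergence is also one of hamiltonians. For any two densities, $\E_q|\log(q/q')|\le S(q\|q')+2$, because the negative part of $\log(q/q')$ is at most $q'/q$. Therefore
\begin{equation}
\label{l1}
\frac1{|\Sigma|}\,\E_Q|H_\Sigma-H'_\Sigma|\le D_\Sigma(P,P')+\frac2{|\Sigma|}.
\end{equation}
Whenever the correlation functions of translation-invariant admissible states have a scaling limit, their renormalised hamiltonians converge too, in the mean per unit volume.

\section{Concluding remarks}

We have shown that the inference picture of Ref.~\cite{bo} holds non-perturbatively for critical ferromagnets. Low-order correlation functions label Bob's equivalence classes. Outside the ferromagnetic family, for translation-invariant states, one further number suffices, namely the entropy density.

The results have limits. Locality is proved on average, with a power-law error. We do not obtain exponentially decaying interactions, and we do not count the relevant directions at a fixed point. In three dimensions we prove that the trajectory has limit points, not that it converges. The numbers $n$ and $\delta$ come from a compactness argument and are not explicit. The ordered phase is excluded, because there $G$ does not decay. Finally, in the quantum setting Bob measures only the field. It would be interesting to let him keep the conjugate momentum as well.

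\section*{Appendix A: Inference in a ferromagnet}

We put $\kappa=a/(d+a)$. This appendix and the next use (F1), (F2) and Equ.~\eqref{adm}, but not the vanishing of the mean. Apart from Theorem~\ref{force}, their conclusions therefore apply to every $\rho_{h,T}$ as well.

Fix a finite set of sites $U$. Let $\nu$ be the marginal of $\rho$ on $U$, or a product of its marginals on the parts of a partition of $U$. Such a product again satisfies (F1) and (F2). Let $\mu$ be any law on $\mathbb R^U$ with finite moments of all orders. Draw $s$ from $\mu$ and form the data
\begin{equation}
h_x=T_xs_x+\sqrt{T_x}\,\xi_x,\qquad x\in U .
\end{equation}
Data of strength $t$ correspond to $T_x=t\sigma^{-d}$. The true posterior is $\mu_{h,T}$, while the hypothesis $\nu$ leads to $\nu_{h,T}$. We write $m^\mu$ and $m^\nu$ for their means, and $\Cov$ for covariances in $\nu_{h,T}$.

Given $s$, the variable $h_z$ is distributed as a brownian motion with drift $s_z$ at time $T_z$. Since $\E[s_z|h]=m_z^\mu$, any smooth $f(h,T)$ whose derivatives grow polynomially satisfies $\partial_{T_z}\E f=\E\,\mc L_zf$, with
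\begin{equation}
\mc L_z=\partial_{T_z}+\tfrac12\partial_{h_z}^2+m^\mu_z\,\partial_{h_z}.
\end{equation}
Take $f=\hat F:=\nu_{h,T}(F)$, where $F$ grows at most linearly. The growth condition holds because (F2) makes $\nu_{h,T}$ subgaussian about a mean that is Lipschitz in $h$. The numerator and the denominator of $\hat F$ are both annihilated by $\partial_{T_z}+\frac12\partial_{h_z}^2$, and $\partial_{h_z}\hat F=\Cov(F,s_z)$. It follows that
\begin{equation}
\label{filter}
\mc L_z\hat F=(m^\mu_z-m^\nu_z)\,\Cov(F,s_z).
\end{equation}

For the rest of this appendix, $\mu=\nu$ is the marginal of $\rho$. Then $\mc L_z\hat F=0$, and the product rule gives
\begin{equation}
\label{ito}
\partial_{T_z}\E[\hat F\hat F']=\E\bigl[\Cov(F,s_z)\Cov(F',s_z)\bigr].
\end{equation}
Let $\Gamma_{xx'}=\Cov(s_x,s_{x'})$ and $M=\E\,\Gamma$. We have $0\le\Gamma_{xx'}\le G_{xx'}$, and Equ.~\eqref{ito} implies
\begin{equation}
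\label{mono}
\partial_{T_z}M_{xx'}=-\E[\Gamma_{xz}\Gamma_{zx'}]\le0 .
\end{equation}
Write $M^u$ for $M$ at strength $u$. For any coefficients $c_x$, the posterior mean of $\sum_xc_xs_x$ has no larger mean square error than the estimator $\sum_xc_xh_x/T_x$. Thus
\begin{equation}
\label{sum}
\sum_{x,z\in U}c_xc_zM^u_{xz}\le\frac{\sigma^d}u\sum_{x\in U}c_x^2 .
\end{equation}

\begin{lemma}
\label{lemloc}
Suppose that sets $N_x\subset U$ and numbers $r_x\ge1$ are given for $x\in U$, such that $|x-z|>\sigma\max(r_x,r_z)$ whenever $z\in U\setminus N_x$. Let $w=|U|^{-1}\sum_xr_x^{-a}$. For data of strength $t$, let $m_x$ and $\tilde m_x$ be the posterior means of $s_x$ given the data on $U$ and on $N_x$ respectively. Then
\begin{multline}
\frac1{|U|}\sum_{x\in U}\E\,(m_x-\tilde m_x)^2\\
\le C\min\bigl\{t^\kappa,\;w\log(2+t+1/w)\bigr\}.
\end{multline}
\end{lemma}

\begin{proof}
Fix $x$. Keep the strength equal to $t$ on $N_x$, and raise it from $u=0$ to $u=t$ on $U\setminus N_x$. Since $\E(m_x-\tilde m_x)^2=\E m_x^2-\E\tilde m_x^2$, Equ.~\eqref{ito} gives
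\begin{equation}
\E(m_x-\tilde m_x)^2=\int_0^tdu\;\sigma^{-d}\sum_{z\in U\setminus N_x}\E\,\Gamma_{xz}^2 .
\end{equation}
Along this path the strength is everywhere at least $u$. Hence $\E\,\Gamma_{xz}^2\le G_{xz}M_{xz}\le G_{xz}M^u_{xz}$, by Equ.~\eqref{mono}. The average over $x$ is then at most $\int_0^tA(u)\,du$, where
\begin{equation}
A(u)=\frac{\sigma^{-d}}{|U|}\sum_{x\in U}\sum_{z\in U\setminus N_x}G_{xz}M^u_{xz}.
\end{equation}
Every pair in this sum has $G_{xz}\le(r_xr_z)^{-a/2}$. As the entries of $M^u$ are non-negative, Equ.~\eqref{sum} with $c_x=r_x^{-a/2}$ gives $A(u)\le w/u$.

For $u\le1$ we have a second bound. Put $R=u^{-1/(d+a)}$. The pairs with $|x-z|\le R\sigma$ have $G_{xz}M^u_{xz}\le G_{xz}^2\le1$, and contribute at most $(3R)^d$. The other pairs have $G_{xz}\le R^{-a}$, and contribute at most $R^{-a}/u$ by Equ.~\eqref{sum}. Hence $A(u)\le Cu^{\kappa-1}$. This also holds for $u>1$, since $w\le1$.

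Integrating the second bound gives $Ct^\kappa$. Using it for $u\le w^{1/\kappa}$, and the first bound for larger $u$, gives the other estimate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{force}]
Apply Lemma~\ref{lemloc} to a large cube $U$, with $r_x=K$ and $N_x=\{z\in U:|z-x|\le K\sigma\}$. Fix $L>K$. If $U$ contains the ball of radius $L\sigma$ around $x$, then the term of $x$ is at least $\E(m_0^L-m_0^K)^2$, by translation invariance and the orthogonality of martingale increments. The fraction of such sites tends to one as $U$ grows. Finally, $m_0^L\to m_0$ in mean square as $L\to\infty$.
\end{proof}

\section*{Appendix B: Decoupling}

We say that a function of the pixel averages is \emph{Lipschitz} if $|F(\phi)-F(\phi')|\le\sum_i|\phi_i-\phi'_i|$. By Kantorovich duality, $|\Sigma|\,W_\Sigma$ is the largest difference of expectations of a Lipschitz function on $\Sigma$. Let $\Phi$ be the sum of the pixel averages that are arguments of $F$. Both $\Phi+F$ and $\Phi-F$ are increasing, so (F1) gives Newman's comparison \cite{newman}
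\begin{equation}
\label{newman}
|\Cov(F,s_z)|\le\Cov(\Phi,s_z).
\end{equation}

\begin{lemma}
\label{lemrec}
Let $U$ be a union of $N$ pixels, partitioned into cells of arbitrary shapes. Let $\nu$ be the product of the marginals of $\rho$ on the cells, and let $\mu$ be any law on $\mathbb R^U$ with these same cell marginals. For data of strength $u$ drawn from $\mu$, and for Lipschitz $F$, put
\begin{equation}
\Psi(u)=\E\,\hat F,\quad e(u)^2=\frac1{|U|}\sum_{z\in U}\E(m^\mu_z-m_z^\nu)^2 .
\end{equation}
Then $\Psi(0)=\nu(F)$ and, for $0<v<t$,
\begin{align}
|\Psi(t)-\mu(F)|&\le2N\,t^{-1/2},\label{end}\\
|\Psi(t)-\Psi(v)|&\le N\Bigl(\frac1v\int_v^te(u)^2du\Bigr)^{1/2}.\label{path}
\end{align}
\end{lemma}

\begin{proof}
The state $\nu_{h,T}$ is a product. Its factor on a cell $c$ is the true posterior of the spins in $c$ given the data $h_c$ in that cell, because $\mu$ and $\nu$ have the same marginal there.

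Draw $\tilde s$ from $\nu_{h,T}$ at strength $t$, so that $\Psi(t)=\E F(\tilde\phi)$. Within each cell, $(\tilde s,h)$ has the same law as $(s,h)$. Thus $\phi_i$ and $\tilde\phi_i$ each differ from the pixel average of $h_x/T_x$ by a centred gaussian of variance $1/t$. This proves Equ.~\eqref{end}.

Let $b_z=\Cov(\Phi,s_z)$. By Equs.~\eqref{filter} and \eqref{newman},
\begin{equation}
|\Psi'(u)|\le\sigma^{-d}\sum_{z\in U}\E\bigl[b_z\,|m_z^\mu-m_z^\nu|\bigr].
\end{equation}
Let $\Phi_c$ be the sum of the pixel averages in $c$, and let $V(u)=\sum_c\E\,\Var(\Phi_c|h_c)$. Applying Equs.~\eqref{ito} and \eqref{sum} to each cell separately gives
\begin{equation}
\sigma^{-d}\sum_{z\in U}\E\,b_z^2=-V'(u),\qquad V(v)\le N/v .
\end{equation}
Equ.~\eqref{path} now follows from the Cauchy--Schwarz inequality and $\sigma^{-d}|U|=N$.
\end{proof}

\begin{proof}[Proof of Equ.~\eqref{decouple}]
Fix a tiling. Let $\ell_i\in\{1,\dots,K\}$ be the distance from the index $i$ to the complement of its cell, and put
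\begin{equation}
\omega=\frac1{|\Sigma|}\sum_{i\in\Sigma}\ell_i^{-a}\le1 .
\end{equation}
Let $U$ be the union of the $N$ pixels of $\Sigma$ with $\ell_i\ge2$. We first couple these pixels, if there are any.

For $x\in B_i\subset U$, let $N_x$ be the part of $U$ in the same cell, and let $r_x=\ell_i-1$. A site $z\in B_k$ in another cell has $|i-k|\ge\max(\ell_i,\ell_k)$, and so $|x-z|>\sigma\max(r_x,r_z)$. Lemma~\ref{lemloc} therefore applies, with
\begin{equation}
w\ge1/K,\qquad Nw\le2|\Sigma|\,\omega .
\end{equation}

Use Lemma~\ref{lemrec} with $\mu$ the marginal of $\rho$ on $U$. Then $m^\mu=m$ and $m^\nu=\tilde m$, so for $u\le K$
\begin{equation}
e(u)\le C\min\bigl\{u^{\kappa/2},\,(w\log K)^{1/2}\bigr\}.
\end{equation}
By Equ.~\eqref{path}, $|\Psi(2v)-\Psi(v)|\le N\sup_{u\le2v}e(u)$. We sum this over $v=2^{-k}K$, $k\ge1$, noting that $\Psi$ is continuous at zero. At most $C\log K$ terms have $v>K^{-1/\kappa}$. The remaining terms add up to at most $CNK^{-1/2}\le CN\sqrt w$. Together with Equ.~\eqref{end} at $t=K$, this gives
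\begin{equation}
\begin{split}
|\mu(F)-\nu(F)|&\le CN\sqrt w\,\log^{3/2}K\\
&\le C|\Sigma|\sqrt\omega\,\log^{3/2}K
\end{split}
\end{equation}
for every Lipschitz $F$. By duality, the pixels in $U$ can be coupled at this total cost.

Extend the coupling to the other pixels of $\Sigma$ by sampling them from their conditional laws. There are at most $\omega|\Sigma|$ of them. Each costs at most $2$, since its two versions have the same law and variance at most one. Hence
\begin{equation}
W_\Sigma(P,P^{\mc T})\le C\sqrt\omega\,\log^{3/2}K .
\end{equation}
For a uniformly random tiling, $\ell_i$ takes each value with probability at most $2d/K$. The average of $\omega$ is therefore at most
\begin{equation}
\frac{2d}K\sum_{\ell=1}^K\ell^{-a}\le CK^{-a}\log K .
\end{equation}
Jensen's inequality completes the proof.
\end{proof}

\section*{Appendix C: Two admissible states}

The next lemma is a variant of a result of Polyanskiy and Wu \cite{pw}. Put $f(W)=W\sqrt{\log(4/W)}$, which is increasing on $[0,2]$. For subgaussian laws we have $W_\Sigma(Q,Q')\le W_\Sigma(P,P')\le2$, where the first inequality comes from using the same noise on both sides.

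\begin{lemma}
\label{lement}
If $P$ and $P'$ are subgaussian, then
\begin{equation}
D_\Sigma(P,P')\le C_y\,f\bigl(W_\Sigma(Q,Q')\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The density of $Q_\Sigma$ relative to pure noise is $e^{\Lambda}$, where
\begin{equation}
\Lambda(Y)=\log\bigl\langle e^{(Y\cdot\phi-\frac12\phi\cdot\phi)/y^2}\bigr\rangle_P .
\end{equation}
This function is convex, with gradient $\hat\phi/y^2$, where $\hat\phi=\E[\phi|Y]$. Define $\Lambda'$ and $\hat\phi'=\E[\phi'|Y']$ in the same way from $P'$. Take an optimal coupling of $Y$ and $Y'$, with cost $W$ per pixel. Convexity gives
\begin{equation}
\begin{split}
|\Sigma|D_\Sigma&=\E\bigl[\Lambda'(Y')-\Lambda'(Y)+\Lambda(Y)-\Lambda(Y')\bigr]\\
&\le y^{-2}\sum_{i\in\Sigma}\E\bigl[(Y_i'-Y_i)(\hat\phi_i'-\hat\phi_i)\bigr].
\end{split}
\end{equation}
By Jensen's inequality $\hat\phi_i$ and $\hat\phi'_i$ satisfy Equ.~\eqref{subg}. The event $|\hat\phi_i'-\hat\phi_i|>\lambda$ therefore has probability at most $2e^{-\lambda^2/8}$. Split each expectation according to this event, and use H\"older's inequality with exponents $2,4,4$ on it. We obtain $D_\Sigma\le C_y(\lambda W+e^{-\lambda^2/32})$. It remains to choose $\lambda^2=32\log(4/W)$.
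\end{proof}

\begin{proof}[Proof of Equ.~\eqref{ham}]
Choose a tiling with $W_\Sigma(P,P^{\mc T})\le\delta_K$. The renormalised hamiltonian of $P^{\mc T}$ is $\sum_cH_{\Sigma\cap c}$. Apply Lemma~\ref{lement} and Equ.~\eqref{l1} with $P'=P^{\mc T}$.
\end{proof}

We now consider a single cell of fixed side $K$. The subgaussian laws on any subset of it form a weakly compact set. On this set the moments and the transport distance are continuous, and the moments determine the law. The entropy of the noisy law is continuous too, by dominated convergence, since the noisy densities have a common gaussian bound. Compactness then yields the following statement.
\begin{enumerate}
\item[(M)] For all $K$ and $\zeta>0$ there are $n$ and $\delta$ such that any two $(n,\delta)$-close subgaussian laws satisfy $W_c(P,P')\le\zeta$ and $|S(Q_c)-S(Q'_c)|\le\zeta$, for every subset $c$ of a cube of side $K$.
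\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
By Equ.~\eqref{decouple}, some tiling satisfies
\begin{equation}
W_\Sigma(P,P^{\mc T})+W_\Sigma(P',P'^{\mc T})\le2\delta_K .
\end{equation}
The two products can be coupled cell by cell, so (M) gives $W_\Sigma(P,P')\le2\delta_K+\zeta$. Choose $K$ and $\zeta$ so that Lemma~\ref{lement} yields $D_\Sigma\le\epsilon$, and then take $n$ and $\delta$ from (M).
\end{proof}

\begin{proof}[Proof of the converse]
A $k$-point function of $\phi$ is the expectation of a product $p$ of Hermite polynomials in at most $k$ of the $Y_i$. The second moment of $p$ is bounded in terms of $k$ and $y$. If $q$ and $q'$ are the two densities of these $Y_i$, then
\begin{equation}
\Bigl(\int p\,(q-q')\Bigr)^2\le\int p^2(q+q')\int|q-q'| .
\end{equation}
By Pinsker's inequality the last factor is at most $\sqrt{2k\epsilon}$.
\end{proof}

\section*{Appendix D: Arbitrary alternatives}

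We need to bound transport distance by relative entropy, with a modulus that does not depend on the size of the cells. The first step is to show that weak data barely move an admissible state.

\begin{lemma}
\label{lemweak}
There is a function $\gamma$, depending only on $d$ and $a$, with $\gamma(v)\to0$ as $v\to0$, for which the following holds. Let $\rho$ be admissible, and let $P_h$ be the pixel law of its posterior given data of strength $v$ on the sites of a window $\Sigma$. Then $\E\,W_\Sigma(P_h,P)\le\gamma(v)$.
\end{lemma}

\begin{proof}
Assume $v\le1$, and let $q_i$ be the variance of $P_h(\phi_i)$. By Equ.~\eqref{ito},
\begin{equation}
\sum_{i\in\Sigma}q_i=\int_0^vdu\;\sigma^{-d}\sum_{i,z}\E\,\Cov(\phi_i,s_z)^2 .
\end{equation}
Equ.~\eqref{adm} shows that $0\le\Cov(\phi_i,s_z)\le2$ always, and that $\Cov(\phi_i,s_z)\le R^{-a}$ when $z$ is farther than $R\sigma$ from $B_i$. As in Lemma~\ref{lemloc}, the integrand is at most $|\Sigma|\,(4(3R)^d+R^{-a}/u)$. Taking $R=u^{-1/(d+a)}$ gives $\sum_iq_i\le C|\Sigma|v^\kappa$.

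Fix $K$ and $\zeta>0$, and let $c$ be the intersection of $\Sigma$ with a cell of side $K$. For a Lipschitz $F$ on $c$, Equs.~\eqref{ito} and \eqref{newman} show that the variance of $P_h(F)$ is at most that of $P_h(\Phi_c)$. Hence
\begin{equation}
\E|P_h(F)-P(F)|\le\sum_{i\in c}\sqrt{q_i}.
\end{equation}
To take the supremum over $F$, clip all coordinates at a large level. Since $\E P_h=P$ is subgaussian, this changes the expected supremum by at most $\zeta/2$. On the resulting cube, the Lipschitz functions that vanish at the origin have a $\zeta/4$-net of some finite size $J=J(K,\zeta)$. Therefore
\begin{equation}
|c|\,\E\,W_c(P_h,P)\le\zeta+J\sum_{i\in c}\sqrt{q_i}.
\end{equation}

Equ.~\eqref{decouple} holds for $P$ and for every $P_h$. Coupling their products cell by cell and averaging over tilings, we find
\begin{equation}
\E\,W_\Sigma(P_h,P)\le2\delta_K+\zeta+CJv^{\kappa/2}.
\end{equation}
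Let $\gamma(v)$ be the infimum of the right-hand side over $K$ and $\zeta$.
\end{proof}

\begin{lemma}
\label{lemte}
Let $P$ be admissible, and let $P''$ be any law on a window $\Sigma$ that has the same marginals as $P$ on the cells of a tiling $\mc T$. If $S(P''\|P^{\mc T}_\Sigma)\le\eta|\Sigma|$, then
\begin{equation}
W_\Sigma(P'',P^{\mc T})\le\theta(\eta):=\inf_{0<v\le1}\bigl[\gamma(v)+\sqrt{2\eta/v}\bigr].
\end{equation}
Here $\theta(\eta)\to0$ as $\eta\to0$, independently of the cell size.
\end{lemma}

\begin{proof}
Let $\nu$ be the product of the cell marginals of $\rho$ on the sites of $\Sigma$. Define $\mu$ by
\begin{equation}
\frac{d\mu}{d\nu}(s)=\frac{dP''}{dP_\Sigma^{\mc T}}(\phi).
\end{equation}
Then $\mu$ has pixel law $P''$, and $S(\mu\|\nu)\le\eta|\Sigma|$. Given all the pixel averages, the spins of a cell $c$ have the same law under $\mu$ as under $\nu$, and this law depends only on the averages in $c$. So $\mu$ and $\nu$ have the same cell marginals, and Lemma~\ref{lemrec} applies.

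The relative entropy between the laws of the data under $\mu$ and under $\nu$ has derivative $\frac12\E(m_z^\mu-m_z^\nu)^2$ with respect to $T_z$. This is the identity of mismatched estimation \cite{verdu}, obtained by applying $\mc L_z$ to the log-likelihood ratio. By data processing, it follows that $\int_0^\infty e(u)^2du\le2\eta$. Letting $t\to\infty$ in Equs.~\eqref{end} and \eqref{path} gives
\begin{equation}
|\mu(F)-\Psi(v)|\le|\Sigma|\sqrt{2\eta/v}.
\end{equation}
On the other hand, $\nu_{h,T}$ and $\nu$ are both products, and the data in each cell have the same law as under $\rho$. Lemma~\ref{lemweak}, applied to each cell, gives $|\Psi(v)-\nu(F)|\le|\Sigma|\,\gamma(v)$. Duality completes the proof.
\end{proof}

We will apply this lemma to Bob's state, so we first check that the law of $Y/\sqrt{1+y^2}$ is itself admissible. The variables $Y_i$ are the pixel averages of $s_x+\sqrt b\,\xi_x$, where $b=y^2\sigma^d$. Under a tilt $(h,T)$, a gaussian integration shows that this field has the law of
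\begin{equation}
\alpha_xs_x+\alpha_xbh_x+\sqrt{\alpha_xb}\,\xi_x,\qquad\alpha_x=\frac1{1+bT_x},
\end{equation}
with $s$ drawn from $\rho_{\alpha h,\alpha T}$. It therefore satisfies (F1), and (F2) with majorant $G_{xz}+b\,\delta_{xz}$. Dividing the field by $\sqrt{1+y^2}$ restores Equ.~\eqref{adm}.

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Let $C_y$ be the constant of Lemma~\ref{lement}. We choose the parameters in the following order. Take $w_0\le2$ with $C_yf(w_0)\le\epsilon$. Take $\eta$ with $\sqrt{1+y^2}\,\theta(\eta)\le w_0/3$. Take $K$ with $\delta_K\le w_0/3$ and $C_yf(\delta_K)\le\eta/4$. Finally take $n$ and $\delta\le\eta/4$ from (M), with $\zeta=\min(w_0/3,\eta/4)$.

For each large cube $\Sigma$, choose a tiling with $W_\Sigma(Q,Q^{\mc T})\le\delta_K$. Let $c$ be a full cell. As $\Sigma$ grows, the incomplete cells become negligible, and
\begin{equation}
\frac{S(Q_\Sigma\|Q_\Sigma^{\mc T})}{|\Sigma|}\to\frac{S(Q_c)}{K^d}-\bar S(Q).
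\end{equation}
By Lemma~\ref{lement} this limit is at most $\eta/4$. The same formula holds for $Q'$. By (M) and the entropy hypothesis, the limit for $Q'$ is at most $3\eta/4$. Hence $S(Q'_\Sigma\|Q'^{\mc T}_\Sigma)\le\eta|\Sigma|$ for all large cubes.

On each cell, an optimal coupling defines a channel that takes the marginal of $Q'_\Sigma$ to that of $Q_\Sigma$. Apply these channels independently to $Q'_\Sigma$, and call the result $Q''$. It has the same cell marginals as $Q_\Sigma$, and $W_\Sigma(Q',Q'')\le w_0/3$ by (M). The same channels take $Q_\Sigma'^{\mc T}$ to $Q_\Sigma^{\mc T}$, so data processing gives $S(Q''\|Q_\Sigma^{\mc T})\le\eta|\Sigma|$.

Lemma~\ref{lemte} now yields $W_\Sigma(Q'',Q^{\mc T})\le w_0/3$. By the triangle inequality $W_\Sigma(Q,Q')\le w_0$, and Lemma~\ref{lement} gives $D_\Sigma(P,P')\le\epsilon$.
\end{proof}

\end{document}
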